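# Near-minimal constraint relaxation for linear stochastic MPC and the price of fixing flat tires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded disturbances, stochastic model predictive control (SMPC) initialized at the measured state must sometimes enlarge its constraints. We ask whether one controller can announce, at every state, an enlargement close to the smallest possible, and then honor it in closed loop. We consider linear systems on a finite mission, with independent disturbances of known but arbitrary law, and convex state and input constraints that may both be relaxed. First, the answer is positive for mission-wide chance constraints. We construct a memoryless feedback whose risk exceeds the prescribed one by a factor arbitrarily close to one. It announces no relaxation when some causal policy needs none, and otherwise exceeds the minimum over all causal policies by at most a state-independent noise margin. For symmetric constraints, one feedback is within a factor 9 of the minimum at all states, times and sufficiently small risk levels. Second, the answer is negative for stage-wise chance constraints. With Gaussian noise, symmetric constraints, a feasible origin and $T$ steps, the best worst-case factor relative to affine predictions has exact order $(\log T)^{1/4}$ with memory and $(\log T)^{1/2}$ without it. Last, choosing the exactly minimal relaxation at every step can lose a factor of order $\sqrt T$.

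## 1. INTRODUCTION

Stochastic MPC imposes constraints in probability and recomputes its plan at each step [2]. If the disturbance is unbounded, the state can reach a point from which no plan meets those constraints. The literature handles this event in two main ways.

The first class of approaches protects the guarantee given at the initial time. Some schemes retain an earlier nominal state in the constraints [3–6]. Others replace the prescribed risk by the conditional risk of the previous plan [7, 8]. Their closed-loop guarantees are conditioned on the initial state, and may say little once a large disturbance has occurred.

The second class keeps the measured state and softens the constraints [9]. Fiacchini, Mammarella and Dabbene [1] argue for this choice by comparing a large disturbance to a flat tire: an assurance given before the puncture does not help the driver after it. They scale the constraint sets by a factor $\gamma(x_k)\ge1$, penalize this factor, and impose chance constraints conditioned on $x_k$. Their constraints are stage-wise and ellipsoidal, and concern the predicted trajectory. They leave mission-wide and polytopic constraints as future work.

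Their argument raises a basic question. The factor announced at $x_k$ describes a plan that the controller will abandon after the next puncture, and the repair made then may break the earlier promise. *Can a controller be nearly optimal at every measured state, and still keep in closed loop all the promises it has made?*

Existing results do not settle this. For one fixed constraint set, the safest policy is given by dynamic programming [11], cost-optimal policies by state augmentation [12, 13], and the probability of losing feasibility can be bounded [10]. None of these controls the size of the relaxation needed afterwards. Time-consistent reformulations [14, 15] carry a risk level as an extra state. That level changes along the trajectory, so the prescribed risk is not restored.

We obtain the following answers for linear systems on a finite mission, with independent noise and relaxable convex constraints.

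1. **Mission-wide constraints.** At risk $(1+7\delta)\varepsilon$, where $\delta$ is a design parameter, a memoryless feedback honors a relaxation within an additive noise margin of the minimum at risk $\varepsilon$ (Theorem 1). For symmetric constraints, one feedback is within a factor 9 for all $\varepsilon\le\delta^3$ (Theorem 2). The minimum may be taken over all causal policies, and no moment assumption is needed. The additive loss is optimal up to a factor 4, and 9 cannot be lowered below 2.
2. **Stage-wise constraints.** No universal factor exists, even with memory. For Gaussian noise, symmetric constraints and a feasible origin, we determine the growth of the best factor relative to affine predictions, with and without memory (Theorem 3).
3. **Exactly minimal relaxation.** Minimizing the relaxation at every step can be worse by a factor of order $\sqrt T$ (Proposition 3).

Several ingredients are classical: supermartingale safety bounds [16], restarting at an exit time as in the Hoffmann-Jørgensen inequality [17], and geometric levels as in online algorithms [18]. What is new, to our knowledge, is an overshoot estimate for optimal risks and a switching rule that combines the levels without memory.

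Section 2 states the problem and Section 3 constructs the controller. Section 4 gives its guarantees. Section 5 treats performance, computation and stage-wise constraints. Section 6 examines exactly minimal relaxation, and Section 7 concludes. Proofs are in the Appendix.

**Notation.** We write $a^+=\max\{a,0\}$ and $x[i]$ for the $i$th entry of $x$. The $\sigma$-field generated by $w_0,\dots,w_{k-1}$ is $\mathcal F_k$. Policies are deterministic and Borel measurable.

## 2. PROBLEM FORMULATION

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad 0\le t<T,\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The disturbances $w_t$ are independent, with known laws.

For $0\le t\le T$, the constraint is $(x_t,u_t)\in\mathbb Z_t$. The set $\mathbb Z_t$ is closed and convex and has the origin in its interior. Its gauge

$$g_t(z)=\inf\{\gamma>0: z\in\gamma\mathbb Z_t\}$$

is continuous and sublinear. We assume $g_t(0,u)>0$ for $u\ne0$. This holds for $\mathbb Z_t=\mathbb X\times\mathbb U$ with $\mathbb U$ bounded. The constraints are *symmetric* if $\mathbb Z_t=-\mathbb Z_t$ for all $t$.

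The relaxation that a trajectory actually needs from time $k$ on is its *peak*

$$M_k=\max_{k\le t\le T}g_t(x_t,u_t).$$

Predictions use one of two classes of *plans*, fixed in advance:

- **(C)** all causal policies;
- **(F)** tube policies $u_t=K_tx_t+v_t$, with given gains $K_t$ and free deterministic $v_t$, as in [1].

For plans starting at $x_k=x$, define the minimal risk and, for $\varepsilon\in(0,1)$, the minimal relaxation:

$$q_k(x,\gamma)=\min_{\text{plans}}\Pr\{M_k>\gamma\},\qquad \gamma_k^\star(x,\varepsilon)=\min\{\gamma\ge1:q_k(x,\gamma)\le\varepsilon\}.\tag{2}$$

In class (C), no controller can honor less than $\gamma_k^\star(x,\varepsilon)$ at risk $\varepsilon$. The following facts are standard, and Appendix A recalls their proof.

**Lemma 1.** *The minima in (2) are attained. The function $q_k$ is lower semicontinuous, and $q_k(x,\gamma)\downarrow0$ as $\gamma\to\infty$. The first input $\mu_k(x,\gamma)$ of an optimal plan can be chosen Borel measurable. If $q_k(x,\gamma)<1$, then $u=\mu_k(x,\gamma)$ satisfies $g_k(x,u)\le\gamma$ and, for $k<T$,*

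$$\mathbb E\,q_{k+1}(A_kx+B_ku+w_k,\gamma)\le q_k(x,\gamma).\tag{3}$$

We seek a feedback $u_t=\kappa_t(x_t)$ and an announced relaxation $\hat\gamma_k(x)$, close to $\gamma_k^\star(x,\varepsilon)$, for which

$$\Pr\nolimits_{k,x}\{M_k>\hat\gamma_k(x)\}$$

is at most slightly above $\varepsilon$ for every $k$ and $x$. Here $\Pr_{k,x}$ is the law of the **closed loop** started at $x_k=x$, including all later re-optimizations. For a state feedback, it is also the conditional law given the whole past.

## 3. A ladder of relaxations

### 3.1 Preliminary definitions

Let $\bar q_k$ be the minimal risk for the symmetrized sets $\mathbb Z_t\cap(-\mathbb Z_t)$.

**Definition 1 (Residual risk).** The residual risk at time $k$ and scale $\Delta>0$ is

$$r_k(\Delta)=\inf_x\bar q_k(x,\Delta).$$

This is the risk that the noise causes even from the most favorable state. It decreases to zero as $\Delta\to\infty$. By (3) applied to $\bar q$, it is nonincreasing in $k$.

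The next lemma considers a policy with some chance of success at level $\Gamma$. After one step of it, the risk at level $\Gamma+2\Delta$ is nearly the residual one.

**Lemma 2 (Overshoot).** *Let $k<T$. Suppose that a causal policy started at $x_k=x$, with first input $u$, satisfies $\Pr\{M_k>\Gamma\}<1-r_k(\Delta)$. Then $x'=A_kx+B_ku+w_k$ satisfies*

$$\mathbb E\big(q_{k+1}(x',\Gamma+2\Delta)-r_{k+1}(\Delta)\big)^+\le r_k(\Delta)-r_{k+1}(\Delta).\tag{4}$$

The proof is in Appendix B. The right side of (4) telescopes over time. This is why no tail assumption and no union bound over the mission will be needed.

### 3.2 Design of the ladder

Fix $\delta\in(0,1/4]$ and put $\tau=1-2\delta$. Given $0<\Delta_1\le\Delta_2\le\cdots$, define the *rungs*

$$\Gamma_0=1,\qquad \Gamma_j=\Gamma_{j-1}+2\Delta_j.$$

Rung $j$ is *open* at time $k$ if $r_k(\Delta_{j+1})\le\delta^3$. An open rung stays open, and all rungs above it are open. We require that some rung be open at time $0$.

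Put $\rho_k^0=0$ and $\rho_k^j=\min\{\delta^3,r_k(\Delta_j)\}$ for $j\ge1$. Define

$$Q_k^j(x)=q_k(x,\Gamma_j),\qquad U_k^j(x)=Q_k^j(x)+\frac{\tau}{\delta}\rho_k^j,\qquad \theta_k^j(x)=\min\Big\{1,\frac{Q_k^j(x)}{\rho_k^j}\Big\},$$

with $\theta_k^j=0$ if $\rho_k^j=0$. Rung $j$ *passes the test* at $(k,x)$ if

$$U_k^j(x)\le\tau+\delta\,\theta_k^{j+1}(x).\tag{5}$$

Thus a rung is abandoned only when its risk is high. The state may cross the switching surface many times. The last term in (5) makes that surface depend on the risk at the next rung, and this keeps repeated crossings from accumulating risk.

### 3.3 The ladder SMPC algorithm

**Offline step.**

1. Choose $\delta$ and the sequence $\Delta_j$.
2. Compute the residual risks $r_k(\Delta_j)$. They do not depend on the state and can be tabulated as needed.

**Online implementation.** At each time $k$:

1. Read $x_k$.
2. Select the lowest open rung $j$ that passes (5).
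3. Apply $u_k=\mu_k(x_k,\Gamma_j)$.

We call this scheme L-SMPC. It stores no earlier state, plan or rung.

## 4. Properties of L-SMPC

Let $E_k^J$ be the event that a rung above $J$ is selected at some time $t\in[k,T]$. All guarantees follow from one estimate, proved in Appendix C.

**Proposition 1.** *For either class of plans, L-SMPC is defined at every state and time, and $\{M_k>\Gamma_J\}\subseteq E_k^J$. Moreover:*

*(i) If rung $J$ is open at time $k$, then*

$$\Pr\nolimits_{k,x}(E_k^J)\le\frac{Q_k^J(x)+\rho_k^J/\delta}{1-2\delta}.$$

*(ii) If $J\ge1$, rung $J-1$ is open at time $k$, and $Q_k^{J-1}(x)\le\delta^3$, then*

$$\Pr\nolimits_{k,x}(E_k^J)\le(1+7\delta)\rho_k^J.$$

Equally spaced rungs give the first main result. It needs no symmetry, so it covers polytopes with the origin in their interior.

**Theorem 1 (Additive guarantee).** *In the setting of Section 2, with either class of plans, let $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$. Choose a noise margin $\Delta>0$ with*

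$$r_0(\Delta)\le\delta^2\min\{\delta,\varepsilon\},\tag{6}$$

*and run L-SMPC with $\Gamma_j=1+2j\Delta$. Let $\hat\gamma_k(x)$ be the smallest $\Gamma_j\ge\gamma_k^\star(x,\varepsilon)$. Then, for every $k$ and $x$,*

$$\Pr\nolimits_{k,x}\big\{(x_t,u_t)\in\hat\gamma_k(x)\mathbb Z_t\ \text{ for all }k\le t\le T\big\}\ge1-(1+7\delta)\varepsilon.$$

*Furthermore, $\hat\gamma_k(x)<\gamma_k^\star(x,\varepsilon)+2\Delta$, and $\hat\gamma_k(x)=1$ whenever $\gamma_k^\star(x,\varepsilon)=1$.*

A margin satisfying (6) always exists. It depends on the system, the noise, the mission length, $\delta$ and $\varepsilon$, but not on the measured state. Hence $\hat\gamma_k/\gamma_k^\star\to1$ as the puncture becomes more severe.

Geometrically spaced rungs give a controller that does not depend on $\varepsilon$.

**Theorem 2 (All small risk levels at once).** *In the setting of Section 2, with either class of plans, assume symmetric constraints and let $\delta\in(0,1/4]$. Run L-SMPC with $\Gamma_j=3^j$. Then, for every $k$, $x$ and $\varepsilon\in(0,\delta^3]$,*

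$$\Pr\nolimits_{k,x}\{M_k>9\gamma_k^\star(x,\varepsilon)\}\le(1+7\delta)\varepsilon.\tag{7}$$

*If $\gamma_k^\star(x,\varepsilon)=1$, the same bound holds for $\Pr_{k,x}\{M_k>1\}$.*

Both theorems are proved in Appendix D. The constants in (7) do not depend on the dimension, the mission length, the system or the noise law. In class (C), the competing policy may be redesigned for each starting time, state and risk level.

Neither loss can be removed by giving the controller memory, as Appendix E shows.

**Proposition 2.** *Consider class (C).*

*(i) Let $\varepsilon\in(0,1)$, $\Delta\ge1$ and $c<1/2$. There is a scalar system with symmetric constraints and $r_0(\Delta)=0$ for which no causal controller started at $x_0=0$ satisfies, almost surely for both $k=0$ and $k=1$,*

$$\Pr\{M_k>\gamma_k^\star(x_k,\varepsilon)+c\Delta\mid\mathcal F_k\}<\sqrt\varepsilon.$$

*(ii) The factor 9 in (7) cannot be replaced by a universal constant below 2, even for causal controllers and with any constant in place of $1+7\delta$.*

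## 5. Practical issues and stage-wise bounds

### 5.1 Performance and computation

As defined, L-SMPC minimizes risk and ignores cost. However, the lowest rung can run any state feedback $\kappa^\circ$, such as one designed for performance. Redefine $Q_k^0(x)$ as the probability that $M_k>1$ under $\kappa^\circ$ from $x_k=x$. Apply $\kappa_k^\circ(x)$ whenever rung $0$ is selected.

**Corollary 1.** *Under the assumptions of Theorem 1, the modified scheme has the following properties for every $k$ and $x$.*

*(i) With probability at least $1-Q_k^0(x)/(1-2\delta)$, it applies $\kappa^\circ$ and satisfies the original constraints for the whole remaining mission.*

*(ii) $\Pr_{k,x}\{M_k>\gamma_k^\star(x,\varepsilon)+2\Delta\}\le(1+7\delta)\varepsilon$.*

The proof is in Appendix D. Any state feedback can therefore be equipped with near-minimal recovery. For small $\delta$, the probability of overriding it is at most slightly above its own failure probability.

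**Remark 1.** In class (C), evaluating $q_k$ requires dynamic programming. In class (F) with log-concave noise, the set of pairs $(v,w)$ with $M_k\le\gamma$ is convex. Marginals of log-concave functions are log-concave [21], so the success probability is log-concave in $v$. Each $Q_k^j(x)$ is then obtained from a finite-dimensional convex program, whose objective involves a multivariate probability. Our guarantees assume that the risks are evaluated exactly.

### 5.2 Stage-wise chance constraints

We now impose a separate chance constraint at each time, as in [1]. Fix $\varepsilon\in(0,1/4]$. Let $s_k(x)$ be the infimum of the $\gamma\ge1$ for which some affine policy

$$u_t=v_t+\sum_{k\le i<t}L_{t,i}w_i,$$

started at $x_k=x$, satisfies $\Pr\{g_t(x_t,u_t)>\gamma\}\le\varepsilon$ for each $t\ge k$.

**Definition 2.** A controller is *$C$-consistent* if, for every $x_0$ and all $k\le t\le T$,

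$$\Pr\{g_t(x_t,u_t)>C\,s_k(x_k)\mid\mathcal F_k\}\le\varepsilon\quad\text{almost surely}.$$

Let $\mathcal S_T$ be the family of systems of Section 2, of any dimension, with mission length $T$, symmetric constraints, centered and possibly degenerate Gaussian noise, and a *feasible origin*. The last condition means that some affine policy with $v=0$, started at $x_0=0$, meets all stage-wise constraints with $\gamma=1$.

For each system, take the infimum of the $C$ for which a $C$-consistent causal controller exists. Let $C_T^{\rm mem}$ be the supremum of this number over $\mathcal S_T$. Define $C_T^{\rm state}$ in the same way for state feedbacks $u_t=\kappa_t(x_t)$.

**Theorem 3.** *As $T\to\infty$, with constants depending only on $\varepsilon$,*

$$C_T^{\rm mem}=\Theta\big((\log T)^{1/4}\big),\qquad C_T^{\rm state}=\Theta\big((\log T)^{1/2}\big).$$

*The first lower bound already holds for time-invariant, single-input systems driven by scalar i.i.d. noise.*

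The proof is in Appendix F. For stage-wise constraints, near-minimal repairs can thus be incompatible with earlier promises, and discarding the previous plan has a further cost. This does not conflict with [1], whose ellipsoidal relaxation is not claimed to be close to $s_k$.

## 6. Comparison with exactly minimal relaxation

The natural alternative to a ladder is the *greedy* controller

$$u_k=\mu_k\big(x_k,\gamma_k^\star(x_k,\varepsilon)\big).$$

We consider it in class (C), so that no conservatism of the predictions is involved.

**Proposition 3.** *Let $\varepsilon\in(0,1/2)$, and let $z_\varepsilon$ be the standard normal quantile of order $1-\varepsilon$. For all large $T$, there are a system with Gaussian noise and polyhedral constraints and an initial state $x_0$ such that $\gamma_0^\star(x_0,\varepsilon)\le6+2z_\varepsilon$, while the greedy controller gives*

$$\Pr\{M_0\ge\sqrt T/6\}\ge0.9.$$

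*For these systems, (6) holds with a margin $\Delta$ independent of $T$.*

The proof is in Appendix G. On the same systems, L-SMPC honors a relaxation from $x_0$ that is bounded independently of $T$. The greedy controller pays an irreversible cost at each small change of target. The same mechanism is known from frequent rebalancing under transaction costs [20].

## 7. Conclusion and future works

For linear systems with independent noise and mission-wide convex constraints, a memoryless controller can honor a near-minimal relaxation at every measured state. For stage-wise constraints this is impossible within a universal factor, and Theorem 3 gives the exact orders in the Gaussian case.

The results concern finite missions and relax the input constraints together with the state constraints. They do not cover hard input bounds or an infinite horizon, and the relaxed rungs do not optimize a cost. The best constant in (7) lies between 2 and 9 and remains undetermined.

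# Appendix

## A. Proof of Lemma 1

In class (C), dynamic programming [11] gives $q_k(x,\gamma)=\inf_uF(x,\gamma,u)$, where

$$F=\max\big\{\mathbf 1\{g_k(x,u)>\gamma\},\ \mathbb E\,q_{k+1}(A_kx+B_ku+w_k,\gamma)\big\}.$$

The second term is omitted at $k=T$. In class (F), $q_k(x,\gamma)=\inf_vF(x,\gamma,v)$, where $F$ is the risk of the plan $v$. In both cases, Fatou's lemma makes $F$ lower semicontinuous, using backward induction in class (C).

For $\alpha<1$, the decisions with $F\le\alpha$ are bounded, locally uniformly in $(x,\gamma)$. In class (C), this follows from

$$g_k(0,u)\le g_k(x,u)+g_k(-x,0).$$

In class (F), fix a bounded set of noise sequences with probability greater than $\alpha$. The plan succeeds on one of these sequences. Along it, the same inequality bounds the inputs and states recursively, and hence bounds $v$.

The infimum is therefore attained and lower semicontinuous. If it equals one, every decision attains it. The minimizers of a lower semicontinuous integrand admit a Borel selection [22, Theorem 14.37].

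Every plan has an almost surely finite peak, so $q_k(x,\gamma)\downarrow0$. Together with lower semicontinuity, this gives the second minimum in (2).

If $q_k(x,\gamma)<1$, the optimal plan satisfies the current constraint. Given $w_k$, its tail is a plan of the same class from the new state. This proves (3). ∎

## B. Proof of Lemma 2

Take $\eta>0$ with $\Pr\{M_k>\Gamma\}+r_k(\Delta)+\eta<1$. Choose $\bar x$ with $\bar q_k(\bar x,\Delta)\le r_k(\Delta)+\eta$, and let $\bar u$ be the first input of its optimal plan. Put

$$y=A_kx+B_ku,\qquad \bar y=A_k\bar x+B_k\bar u.$$

Drive the given policy and this plan with the same noise. Their failure probabilities sum to less than one, so both succeed on some realization. Fix that realization and subtract the second state-input trajectory from the first. The difference $\zeta$ is a noise-free trajectory, with state $y-\bar y$ at time $k+1$. The second trajectory satisfies the symmetrized constraints, so $g_t(\zeta_t)\le\Gamma+\Delta$.

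Now let $w$ be any value of $w_k$, and take an optimal plan for $\bar q_{k+1}(\bar y+w,\Delta)$. Adding the deterministic trajectory $\zeta$ gives a plan from $y+w$ in the same class. In class (F), this only changes the offsets $v_t$. The new plan has peak at most $\Gamma+2\Delta$ whenever the original one succeeds. With the definition of $r_{k+1}$, this gives

$$\max\{q_{k+1}(y+w,\Gamma+2\Delta),\,r_{k+1}(\Delta)\}\le\bar q_{k+1}(\bar y+w,\Delta).$$

By (3) for $\bar q$, the right side has expectation at most $r_k(\Delta)+\eta$. Subtract $r_{k+1}(\Delta)$ and let $\eta\to0$. ∎

## C. Proof of Proposition 1

All sufficiently high rungs are open. They also pass (5), because $U_k^j\le Q_k^j+\tau\delta^2$ and $Q_k^j(x)\to0$. The selected rung $j_k(x)$ is thus well defined and Borel measurable. By (5),

$$Q_k^{j_k(x)}(x)\le1-\delta.\tag{8}$$

Lemma 1 gives $g_k(x_k,u_k)\le\Gamma_{j_k(x_k)}$, and hence $\{M_k>\Gamma_J\}\subseteq E_k^J$.

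Fix $J$. For $0\le j\le J$, define

$$p_k^j=\prod_{i=j+1}^J\frac{\rho_k^i}{\delta},\qquad V_k^j(x)=p_k^jU_k^j(x),\qquad R_k=\sum_{i=1}^Jp_k^i\rho_k^i.$$

The weights are nonincreasing in $k$ and satisfy $p_k^J=1$ and $p_k^{j-1}\le\delta^2p_k^j$. Since $p_k^i\rho_k^i=\delta p_k^{i-1}$,

$$R_k\le\frac{\rho_k^J}{1-\delta^2}.\tag{9}$$

Define the potential

$$\Phi_k(x)=\begin{cases}\min\{\tau,V_k^{j_k(x)}(x)\},&j_k(x)\le J,\\ \tau,&j_k(x)>J.\end{cases}$$

**Step 1: comparison between rungs.** Omit the arguments $(k,x)$ and write $j^*=j_k(x)$. Since $\rho^i\theta^i=\min\{\rho^i,Q^i\}$,

$$p^{i-1}(\tau+\delta\theta^i)=V^i-p^i(Q^i-\rho^i)^+,\qquad1\le i\le J.\tag{10}$$

We first show that

$$\Phi\le V^j\qquad\text{if }j^*\le j\le J.\tag{11}$$

This is clear for $j=j^*$. For $j=j^*+1$, multiply the test (5) for $j^*$ by $p^{j^*}$ and use (10). For $j\ge j^*+2$, use $U^{j^*}\le1$ and $\delta^2\le\tau$:

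$$V^{j^*}\le p^{j^*}\le\delta^2p^{j^*+1}\le\tau p^{j-1}=p^j\frac{\tau\rho^j}{\delta}\le V^j.$$

Next we show that, for every open $j\le J$,

$$\Phi\le V^j+\sum_{i=j+1}^Jp^i(Q^i-\rho^i)^+.\tag{12}$$

By (11), we may assume $j<j^*$. The rungs $j,\dots,j^*-1$ are then open and fail the test. By (10),

$$V^i\le V^{i-1}+p^i(Q^i-\rho^i)^+,\qquad j<i\le\min\{j^*,J\}.$$

If $j^*\le J$, summing these inequalities proves (12). If $j^*>J$, rung $J$ also fails the test, so $V^J=U^J>\tau=\Phi$. Summing again proves (12).

**Step 2: a supermartingale.** Let $k<T$ and $j=j_k(x)\le J$, and let $x'$ be the next state.

Rung $j$ is open, so $\rho_t^i=r_t(\Delta_i)\le\delta^3$ for all $i>j$ and $t\ge k$. By (8), the plan in use has risk less than $1-r_k(\Delta_i)$ at level $\Gamma_j$. Also $\Gamma_i\ge\Gamma_j+2\Delta_i$. Lemma 2 therefore gives

$$\mathbb E\big(Q_{k+1}^i(x')-\rho_{k+1}^i\big)^+\le\rho_k^i-\rho_{k+1}^i,\qquad i>j.$$

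By (3) and the monotonicity of $p^j$ and $\rho^j$ in time, $\mathbb E\,V_{k+1}^j(x')\le V_k^j(x)$. Rung $j$ is still open at time $k+1$, so (12) yields

$$\mathbb E\,\Phi_{k+1}(x')\le V_k^j(x)+\sum_{i=j+1}^Jp_{k+1}^i(\rho_k^i-\rho_{k+1}^i)\le V_k^j(x)+R_k-R_{k+1}.$$

We also have $\Phi_{k+1}\le\tau$ and $R_{k+1}\le R_k$. Hence

$$\mathbb E\,\Phi_{k+1}(x')+R_{k+1}\le\Phi_k(x)+R_k.$$

This inequality is immediate when $j_k(x)>J$. Thus $\Phi_t(x_t)+R_t$ is a nonnegative supermartingale. It reaches at least $\tau$ on $E_k^J$. Stopping at the first such time gives

$$\Pr\nolimits_{k,x}(E_k^J)\le\frac{\Phi_k(x)+R_k}{\tau}.\tag{13}$$

**Step 3: the two bounds.** If $J$ is open, (12) gives $\Phi_k\le Q_k^J+\tau\rho_k^J/\delta$. Since $\tau/\delta+1/(1-\delta^2)\le1/\delta$, (9) and (13) prove (i).

Under the assumptions of (ii),

$$U_k^{J-1}\le\delta^3+\tau\delta^2\le\delta^2\le\tau.$$

So rung $J-1$ passes the test, and (11) gives $\Phi_k\le V_k^{J-1}\le\delta\rho_k^J$. For $\delta\le1/4$,

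$$\delta+\frac1{1-\delta^2}\le1+\delta+2\delta^2\le(1+7\delta)(1-2\delta).\tag{14}$$

Now (9) and (13) prove (ii). ∎

## D. Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** By (6), all rungs are open at all times, and $\rho_k^j\le\delta^2\varepsilon$. Let $\Gamma_J=\hat\gamma_k(x)$, so that $Q_k^J(x)\le\varepsilon$. Proposition 1(i) and (14) bound the risk by

$$\frac{(1+\delta)\varepsilon}{1-2\delta}\le(1+7\delta)\varepsilon.$$

The remaining claims follow from the spacing of the rungs. ∎

**Theorem 2.** Here $\Delta_{j+1}=3^j=\Gamma_j$. Some rung is open at time $0$ because $r_0(\Delta)\to0$.

Let $j\ge0$ be the least index with $3^j\ge\gamma_k^\star(x,\varepsilon)$. By symmetry $\bar q=q$, so

$$r_k(\Delta_{j+1})\le Q_k^j(x)\le\varepsilon\le\delta^3.$$

Thus rung $j$ is open and $\rho_k^{j+1}\le\varepsilon$. Apply Proposition 1(ii) with $J=j+1$. Since $3^{j+1}\le9\gamma_k^\star(x,\varepsilon)$, this proves (7).

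If $\gamma_k^\star(x,\varepsilon)=1$, then $j=0$. Proposition 1(i) with $J=0$ gives the bound $\varepsilon/(1-2\delta)$. ∎

**Corollary 1.** Appendix C uses only two properties of rung $0$. First, $Q_k^0(x)$ is the risk of a causal policy whose first input is the one applied. Second, (3) holds for $Q^0$ when $Q_k^0(x)<1$. Both hold for $\kappa^\circ$, the second with equality. Proposition 1 therefore remains valid.

Its part (i) with $J=0$ gives claim (i). For claim (ii), repeat the proof of Theorem 1 with the least $J\ge1$ such that $\Gamma_J\ge\gamma_k^\star(x,\varepsilon)$. This rung satisfies $\Gamma_J\le\gamma_k^\star(x,\varepsilon)+2\Delta$. ∎

## E. Proof of Proposition 2

**(i)** Let $T=2$ and

$$x_1=x_0+w_0,\qquad x_2=x_1-u_1+w_1.$$

The constraints are $|u_t|\le1$ and $|x_2|\le1$. Each disturbance equals $2\Delta$ with probability $\sqrt\varepsilon$, and zero otherwise. Inputs not specified below are zero.

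From $x_0=-2\Delta$, the policy $u_1=x_1+\Delta$ always has peak $\Delta$. Hence $r_0(\Delta)=0$.

From $x_0=0$, the input $u_1=\Delta$ exceeds level $\Delta$ only if both disturbances are nonzero. Hence $\gamma_0^\star(0,\varepsilon)\le\Delta$. From $x_1=2\Delta$, the input $u_1=2\Delta$ shows that $\gamma_1^\star(2\Delta,\varepsilon)\le2\Delta$.

On the event $x_1=2\Delta$, the guarantee at time $1$ must cover the outcome $w_1=2\Delta$. This forces $4\Delta-u_1\le(2+c)\Delta$, so

$$u_1\ge(2-c)\Delta>(1+c)\Delta.$$

That event has probability $\sqrt\varepsilon$, which contradicts the guarantee at time $0$.

**(ii)** Suppose that (7) holds with factor $C$ and risk $K\varepsilon$, where $K\ge1$. Choose $\beta\in(0,\delta^3]$ with $K\beta<1$, and let $L\ge1$. Take $T=1$, $x_0=0$ and $x_1=x_0-u_0+w_0$, with $|u_t|\le1$ and $|x_1|\le1$. Let $w_0=2L$ with probability $\beta$, and zero otherwise.

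At $\varepsilon=\beta$, zero input gives $\gamma_0^\star=1$. The guarantee then forces $|u_0|\le C$. At $\varepsilon<\beta/K$, the input $u_0=L$ gives $\gamma_0^\star\le L$. The guarantee then forces $2L-u_0\le CL$. Hence $C\ge2L/(L+1)$, which tends to $2$. ∎

## F. Proof of Theorem 3

### F.1 Preliminary estimates

We use two classical facts [17].

- *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\lambda$ with probability at most $e^{-\lambda^2/2}$.
- *Lévy's inequality.* For a seminorm $g$ and partial sums $S_1,\dots,S_N$ of independent symmetric vectors, $\Pr\{\max_lg(S_l)>\lambda\}\le2\Pr\{g(S_N)>\lambda\}$.

Fix a system in $\mathcal S_T$. Each $g_t$ is then a seminorm. Write the state-input trajectory of the feasible policy from the origin as

$$X_t=\sum_{i<t}G_{t,i}w_i.$$

For each $i$ and $w$, the sequence $(G_{t,i}w)_{t>i}$ is a noise-free trajectory with state $w$ at time $i+1$.

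Since $\Pr\{g_t(X_t)>1\}\le1/4$, the median of $g_t(X_t)$ is at most one. For the same reason, every linear functional dominated by $g_t$ has standard deviation at most one at $X_t$. So $g_t(X_t)$ is a 1-Lipschitz function of a standard Gaussian vector.

For fixed $k$, put

$$Z_t=\max_{k\le l\le t}g_t\Big(\sum_{i=k}^{l-1}G_{t,i}w_i\Big),\qquad Z=\max_{t\ge k}Z_t.$$

These variables are independent of $\mathcal F_k$. Order the summands of $X_t$ with the indices $k,\dots,t-1$ first. The two facts give

$$\Pr\{Z_t>1+\lambda\}\le2e^{-\lambda^2/2}.$$

With $D=1+\sqrt{2\log(96(T+1)/\varepsilon)}$ and $D_0=1+\sqrt{2\log(4/\varepsilon)}$, it follows that

$$\Pr\{Z>D\}\le\varepsilon/48,\qquad \Pr\{Z_t>D_0\}\le\varepsilon/2.\tag{15}$$

Let $d_k(x)$ be the least peak of a noise-free trajectory from $x_k=x$. It is attained, with a Borel choice of trajectory, as in Appendix A. We claim that

$$d_k(x)\le s_k(x).\tag{16}$$

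Under an affine policy feasible at level $\gamma$, write $(x_t,u_t)=m_t+Y_t$, with $Y_t$ centered Gaussian. The events $g_t(m_t\pm Y_t)\le\gamma$ each have probability at least $3/4$, so they intersect. Convexity gives $g_t(m_t)\le\gamma$. The means form a noise-free trajectory, which proves (16).

### F.2 Upper bound for state feedback

Apply Theorem 1 in class (C), with $\delta=1/4$ and risk $\varepsilon/3$. By (15) with $k=0$, the margin $\Delta=D$ satisfies (6).

Add the linear response to $w_k,w_{k+1},\dots$ to a noise-free trajectory of least peak. By (15), this plan shows that $\gamma_k^\star(x,\varepsilon/3)\le d_k(x)+D$. Theorem 1 then gives

$$\Pr\nolimits_{k,x}\{M_k>d_k(x)+3D\}\le\varepsilon.$$

By (16) and $s_k\ge1$, the feedback is $(1+3D)$-consistent.

### F.3 Upper bound with memory

Put $a=2\sqrt D\ge2$. The controller stores a noise-free trajectory $\zeta^k$ starting at $x_k$, and applies its first input. Write $|\zeta^k|$ for its peak. Initially, $\zeta^0$ has least peak.

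At the next step, form the shifted candidate, as in [1]:

$$\tilde\zeta_t^{k+1}=\zeta_t^k+G_{t,k}w_k,\qquad t>k.$$

Keep it if $|\tilde\zeta^{k+1}|\le a\,d_{k+1}(x_{k+1})$. Otherwise replace it by a trajectory of least peak. Thus $|\zeta^k|\le a\,d_k(x_k)$ at all times.

Fix $k$, and mark $k$ and all later replacement times. For consecutive marked times $l'<l$,

$$|\zeta^l|\le\frac{|\tilde\zeta^l|}{a}\le\frac{|\zeta^{l'}|+2Z}{a}.$$

Since $a\ge2$, induction gives $|\zeta^l|\le\max\{|\zeta^k|,4Z/a\}$ at every marked time.

If $l$ is the last marked time not after $t$, then $(x_t,u_t)=\zeta_t^l+\sum_{i=l}^{t-1}G_{t,i}w_i$. Hence

$$g_t(x_t,u_t)\le\max\{a\,d_k(x_k),4Z/a\}+2Z_t.$$

By (15) and (16), the controller is $(2\sqrt D+2D_0)$-consistent.

### F.4 Lower bound with memory

Let $w_t\sim\mathcal N(0,\sigma^2)$ be i.i.d., with $\sigma$ chosen so that $\Pr\{|w_t|>1\}=\varepsilon$. Define $H$ by $\Pr\{|w_t|\ge H^2\}=1/T$. Then $H$ has order $(\log T)^{1/4}$. Take $T\ge3$ large enough that $H\ge1$.

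The state is $(\xi,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^T$, with

$$\xi_{t+1}=w_t,\qquad y_{t+1}=\xi_t-u_t,\qquad z_{t+1}=(u_t,z_t[1],\dots,z_t[T-1]),$$

$$g_t=\max\{|y|,\ |u|/H,\ \|z\|_\infty/H\}.$$

Zero input is feasible from the origin, so the system lies in $\mathcal S_T$ and $s_0(0)=1$.

Suppose that a controller is $C$-consistent with $C<H/2$, and start it at the origin. The guarantee at time $0$ gives

$$\Pr\{\max_{t<T}|u_t|>CH\}\le\varepsilon,\qquad \Pr\{|y_k|>C\}\le\varepsilon.$$

Since $\xi_k$ is independent of $y_k$, we have $\Pr\{|\xi_k|\ge H^2,\ |y_k|>C\}\le\varepsilon/T$. Therefore, with probability at least

$$1-(1-1/T)^{T-1}-2\varepsilon>0,$$

all inputs before $T$ satisfy $|u_t|\le CH$, and some $k\in[1,T-1]$ has $|\xi_k|\ge H^2$ and $|y_k|\le C$.

At such a time, the plan that applies $\xi_k$ and then zero shows that

$$s_k(x_k)\le\max\{1,C,|\xi_k|/H\}=|\xi_k|/H.$$

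The variable $y_{k+1}$ is $\mathcal F_k$-measurable. The guarantee at time $k$ thus forces, almost surely,

$$|\xi_k-u_k|\le Cs_k(x_k)<|\xi_k|/2.$$

Hence $|u_k|>H^2/2>CH$, a contradiction. So $C_T^{\rm mem}\ge H/2$.

### F.5 Lower bound for state feedback

We use the second-moment argument from sparse signal detection [19]. Keep $\sigma$ as above, and put $n=T-1$ and $H=\sigma\sqrt{(\log n)/2}$. For $x,u\in\mathbb R^n$, let

$$x_1=x_0+w_0,\qquad x_2=x_1-u_1,\qquad x_{t+1}=x_t\quad(t\ge2),$$

with $w_0\sim\mathcal N(0,\sigma^2I)$. The constraints are $\|u_t\|_1\le H$ at all times and $|x_{i+1}[i]|\le1$ for $1\le i\le n$.

Zero input is feasible from the origin. From $x_0=He_i$, where $e_i$ is the $i$th unit vector, the input $u_1=He_i$ shows that $s_0(x_0)=1$.

Suppose that $\kappa$ is $C$-consistent with $C\le H/2-1$. Let $P_i=\mathcal N(He_i,\sigma^2I)$ and $P_0=\mathcal N(0,\sigma^2I)$, and define

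$$\Omega_i=\{x:\|\kappa_1(x)\|_1\le CH,\ \kappa_1(x)[i]\ge H/2\}.$$

From $x_0=He_i$, each of the events $\|u_1\|_1\le CH$, $|x_2[i]|\le C$ and $|w_0[i]|\le1$ fails with probability at most $\varepsilon$. Together they imply $x_1\in\Omega_i$. Hence $P_i(\Omega_i)\ge1/4$.

Each point belongs to at most $2C\le H$ of the sets $\Omega_i$, so $P_0(\Omega_i)\le H/n$ for some $i$. By the Cauchy–Schwarz inequality,

$$\frac1{16}\le P_i(\Omega_i)^2\le P_0(\Omega_i)\int\Big(\frac{dP_i}{dP_0}\Big)^2dP_0\le\frac Hn\,e^{H^2/\sigma^2}=\frac H{\sqrt n}.$$

This is false for large $n$. Therefore $C_T^{\rm state}\ge H/2-1$. ∎

## G. Proof of Proposition 3

Let $w_t\sim\mathcal N(0,1/T)$ be independent scalars. The state stores a constant $a$, the sum $W_k=\sum_{i<k}w_i$, and the past scalar inputs. Initially $a=6+z_\varepsilon$ and the other entries are zero.

Put $\nu_k=\sum_{i<k}u_i$ and $c_i=1/2+i/(4T)$, and define

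$$P_k=|a|+\sum_{i<k}c_i|u_i|+\nu_k,\qquad S_k=|a|+\sum_{i<k}c_i|u_i|-\nu_k.$$

Take $g_t=|u_t|$ for $t<T$, and $g_T=\max\{|u_T|,P_T,S_T+W_T\}$. These functions are nonnegative, sublinear and polyhedral, so they are admissible gauges.

Zero input gives $\gamma_0^\star(x_0,\varepsilon)\le a+z_\varepsilon$. From the origin, zero input has symmetrized peak $|W_T|$, and $W_T$ is standard normal. So the margin in (6) can be chosen independently of $T$.

**The greedy input.** For the moment, ignore the input constraints and the restriction $\gamma\ge1$. If the input at time $i$ changes $P$ by $b_i$, it changes $S$ by

$$h_i(b_i)=\max\{-\alpha_ib_i,\,-b_i/\alpha_i\},\qquad\alpha_i=\frac{1-c_i}{1+c_i}.$$

Each $h_i$ is sublinear and strictly decreasing. Also, $h_i(b)>h_k(b)$ for $i>k$ and $b\ne0$. On any path with $P_T\le\gamma$, therefore,

$$S_T-S_k\ge h_k(\gamma-P_k).$$

Equality is attained by $b_k=\gamma-P_k$ followed by zero inputs.

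Any other first move gives a strictly larger deterministic lower bound. For $k<T-1$, that bound is

$$h_k(b_k)+h_{k+1}(\gamma-P_k-b_k)>h_k(\gamma-P_k).$$

For $k=T-1$, another move either violates $P_T\le\gamma$ or has $h_k(b_k)>h_k(\gamma-P_k)$.

The increment $W_T-W_k$ is Gaussian with standard deviation $\sigma_k=\sqrt{1-k/T}>0$. So the unique first input of least risk sets $P_{k+1}=\gamma$. The resulting risk is strictly decreasing in $\gamma$, and it equals $\varepsilon$ exactly when

$$\gamma=P_{k+1}=S_{k+1}+W_k+z_\varepsilon\sigma_k.$$

Consequently,

$$2\nu_{k+1}=W_k+z_\varepsilon\sigma_k.\tag{17}$$

**The resulting peak.** By Kolmogorov's inequality, $\max_k|W_k|\le4$ with probability at least $15/16$. On this event, (17) gives $|u_k|\le4+z_\varepsilon$ and

$$\gamma\ge a-2=4+z_\varepsilon.$$

The ignored restrictions are thus satisfied, and (17) describes the actual greedy controller.

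For $1\le k<T$, (17) yields $2u_k=w_{k-1}+z_\varepsilon(\sigma_k-\sigma_{k-1})$. Since $c_k\ge1/2$ and $a+\nu_T\ge0$,

$$M_0\ge P_T\ge\frac14\Big(\sum_{i=0}^{T-2}|w_i|-z_\varepsilon\Big).$$

By the law of large numbers, $T^{-1/2}\sum_{i=0}^{T-2}|w_i|\to\sqrt{2/\pi}$ in probability. As $\frac14\sqrt{2/\pi}>\frac16$ and $15/16>0.9$, the claim follows. ∎
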